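\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The exact order of monotonicity for crystallization\\ in alternating particle chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider periodic chains of two alternating species, where unlike particles interact through a potential $f$ vanishing at infinity and like particles through $-f$. We prove that the equidistant configuration minimizes the energy at every density if $f$ is six times monotone. The number six cannot be lowered: we construct a five times monotone potential for which, at every sufficiently high density, the equidistant configuration is not a minimizer once the period is large. For the related one-dimensional model of stripes with an integrable kernel, the exact order is four. This extends a theorem of Giuliani, Lebowitz and Lieb beyond reflection positive kernels and disproves their conjecture on kernels of positive type.
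\end{abstract}

\section{Introduction}

One of the basic problems in the theory of crystallization is to identify the properties of an interaction that force its ground states to be periodic \cite{BL}. For identical particles on a line there is a simple sufficient condition, due to Ventevogel \cite{V}: if the potential is convex, the equidistant configuration is optimal at every density. No sign condition on derivatives of order higher than two is needed. In this paper we ask how many derivatives are needed when two species alternate and the interactions compete.

\medskip

The model was introduced by B\'etermin, Kn\"upfer and Nolte \cite{BKN}, with chains of magnetic domain walls and of antiparallel dipoles in mind. In its neutral version, unlike particles repel through a potential $f$ and like particles attract through $-f$. They proved crystallization at any scale for $f(r)=r^{-p}$ with $p\ge p_0\approx 0.655$, and they proposed a form of universal optimality for such chains, modelled on that of Cohn and Kumar \cite{CK}.

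\medskip

We show that the answer to our question is six. If $f$ vanishes at infinity and $(-1)^jf^{(j)}\ge0$ for $0\le j\le 6$, then the equidistant configuration is optimal at any scale (Theorem \ref{thm-six}). With one order less, it can fail to be optimal at \emph{all} sufficiently high densities (Theorem \ref{thm-five}). In our example it is beaten by chains whose spacing is modulated on the scale of the interaction range.

\medskip

The strongest earlier results that we know of concern stripes. The particles are then the jumps of a function with values $\pm1$, which interacts with itself through the kernel $f''$. Periodicity of minimizers was proved for the one-dimensional Coulomb kernel by M\"uller \cite{M}, see also Ren and Wei \cite{RW} and Chen and Oshita \cite{CO}. Giuliani, Lebowitz and Lieb \cite{GLL06,GLL09} treated reflection positive, that is, completely monotone kernels. After an integration by parts, the proof of \cite[Thm.~1]{GLL09} gives the optimality of the equidistant chain for every completely monotone $f$. The case $f(r)=r^{-p}$, $p>0$, of Theorem \ref{thm-six} should therefore be credited to them. They also allow perturbations whose range is shorter than the stripes \cite[Thm.~2]{GLL09}. Reflection positivity has since been used in several models in higher dimensions, see e.g.\ \cite{GM,DR}.

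\medskip

These arguments write the kernel as a positive superposition of exponentials, which requires a sign for every derivative. For instance, they do not apply to a compactly supported kernel that reaches over many stripes. We show that four orders of monotonicity of the kernel suffice, for any surface tension and any volume fraction, and that three do not (Corollary \ref{cor-stripes}). The second statement also gives a negative answer to the conjecture in \cite[Sect.~5]{GLL09} that kernels of positive type have simply periodic ground states at small surface tension.

\medskip

Our lower bound comes from a maximum principle for sawtooth functions. The closest argument is that of De Luca, Ponsiglione and Spadaro \cite{DPS}. They minimize fractional seminorms among functions with two slopes, with the length of the decreasing pieces prescribed, by touching a minimizer with a regular sawtooth that lies on one side of it. As they point out, this ordering depends on the prescribed length. In our problem all lengths are free and there is no pointwise ordering. The new observation is that an ordering reappears after two integrations, provided that one touches at the piece with the highest midpoint (Lemma \ref{lem-comp}).

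\section{Setting and statement of main results}

We work in the setting of \cite{BKN}, with the potentials $(f_{11},f_{22},f_{12})=(-f,-f,f)$.

\begin{definition}[Configurations and energy]
Let $N\in2\N$ and $\rho>0$.
\begin{enumerate}
\item We write $\cA_N^\rho$ for the set of strictly increasing sequences $X=(x_n)_{n\in\Z}$ with $x_0=0$ and $x_{n+N}=x_n+N/\rho$. The gaps of $X$ are $d_n:=x_{n+1}-x_n$, and $e^\rho:=(n/\rho)_{n\in\Z}$ is the equidistant configuration.
\item If $\alpha$ and $\beta$ are the averages of $d_n$ over even and over odd $n$, then $\overline X\in\cA_N^\rho$ is the configuration whose even gaps all equal $\alpha$ and whose odd gaps all equal $\beta$.
\item For a nonincreasing function $f:(0,\infty)\to[0,\infty)$ vanishing at infinity, the energy per particle is
\[
E_f(X):=\frac2N\sum_{n=1}^N\sum_{k=1}^\infty(-1)^{k-1}f(x_{n+k}-x_n).
\]
\end{enumerate}
\end{definition}

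The inner series converges by the Leibniz criterion, so $f$ need not be summable.

\begin{definition}[Multiply monotone functions]
For $n\ge2$, the class $\cM_n$ of $n$ times monotone potentials consists of all $f\in C^{n-2}(0,\infty)$ vanishing at infinity such that $(-1)^jf^{(j)}$ is nonnegative, nonincreasing and convex for $0\le j\le n-2$.
\end{definition}

For $f\in C^n$ vanishing at infinity, this means that $(-1)^jf^{(j)}\ge0$ for $0\le j\le n$. By a theorem of Williamson \cite{W}, a function $f:(0,\infty)\to\R$ belongs to $\cM_n$ if and only if
\begin{equation}\label{eq-will}
f(r)=\int_{(0,\infty)}(a-r)_+^{n-1}\,d\nu(a)\qquad\text{for all }r>0,
\end{equation}
with a nonnegative Borel measure $\nu$. Our first result is the following lower bound.

\begin{theorem}[Order six suffices]\label{thm-six}
Let $f\in\cM_6$, $\rho>0$ and $N\in2\N$. Then
\[
E_f(X)\ \ge\ E_f(\overline X)\ \ge\ E_f(e^\rho)\qquad\text{for all }X\in\cA_N^\rho .
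\]
If $f(1/\rho)>0$, then $e^\rho$ is the only minimizer of $E_f$ in $\cA_N^\rho$.
\end{theorem}

Some condition is needed for uniqueness, since every configuration whose gaps exceed the range of $f$ has zero energy. The class $\cM_6$ contains the truncated Riesz potentials $r^{-p}(R-r)_+^5$ for all $p\ge0$ and $R>0$. It also contains $r^{-1}+\delta e^{-r^2}$ for small $\delta\neq0$. None of these functions is completely monotone.

\begin{remark}[The linearized problem]
The second variation of $E_f$ at $e^\rho$ is nonnegative for all $N$ if and only if $\sum_{k\ge1}f''(k/\rho)\cos k\theta$ is smallest at $\theta=\pi$. Fej\'er \cite{F} showed that a cosine series whose coefficients are four times monotone and tend to zero is nonincreasing on $(0,\pi)$. Theorem \ref{thm-six} is thus a global counterpart of the linear stability that follows from his theorem. We do not use this result.
\end{remark}

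\begin{remark}[Gaussians]
The class proposed in \cite[Conj.~2.7]{BKN}, the completely monotone functions of $r^2$, is too large for an elementary reason. For $f(r)=e^{-r^2}$, Poisson summation gives $E_f(e^\rho)=1-\vartheta(\rho)$ with $\vartheta(\rho)=\sqrt\pi\rho\sum_{j\in2\Z+1}e^{-\pi^2j^2\rho^2/4}$. Let $\rho$ be an odd integer, and insert $(\rho-1)/2$ pairs of particles into each gap of $e^1$. As the pairs collapse, the energy tends to $1-\vartheta(1)/\rho$, which is less than $E_f(e^\rho)$ for large $\rho$. The Gaussian is not even convex, so this says nothing about the classes $\cM_n$.
\end{remark}

We next show that Theorem \ref{thm-six} is sharp. Let $P(t):=t^4-2t^3+t$ for $t\in[0,1]$, and for $\eps>0$ let
\begin{equation}\label{eq-example}
f_\eps(r):=e^{-r}+(4-r)_+^4+\eps\Big[(2-r)_+^4+P(\tfrac18)\,(3-r)_+^4+P(\tfrac38)\,(9-r)_+^4\Big].
\end{equation}
This potential is positive and belongs to $\cM_5$.

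\begin{theorem}[Order five does not suffice]\label{thm-five}
For every sufficiently small $\eps>0$ there are $c,\rho_0>0$ such that, for every $\rho>\rho_0$ and all sufficiently large $N\in2\N$ (depending on $\rho$),
\[
\inf_{X\in\cA_N^\rho}E_{f_\eps}(X)\ \le\ E_{f_\eps}(e^\rho)-c\rho^{-4}.
\]
\end{theorem}

\begin{remark}[Smooth potentials]
Assuming smoothness does not restore optimality at any scale. Averaging $f_\eps(\lambda r)$ against a smooth probability density concentrated near $\lambda=1$ gives a potential $f\in C^\infty$ with $(-1)^jf^{(j)}>0$ for $0\le j\le5$. For a fixed competitor $X$, the strict inequality $E_f(X)<E_f(e^\rho)$ persists if the averaging density is concentrated enough.
\end{remark}

Finally, we turn to stripes. Let $K\in L^1(\R)$ be even and let $\tau>0$. For an $L$-periodic function $u:\R\to\{\pm1\}$ with $N(u)$ jumps per period, we set
\[
Q_K(u):=\int_0^Lu\,(K*u)\,dx,\qquad \cG(u):=\frac1L\Big(\tau N(u)+\frac12Q_K(u)\Big).
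\]
As in \cite{GLL09}, $u$ is called \emph{simply periodic} if all components of $\{u=1\}$ have the same length, and likewise all components of $\{u=-1\}$.

\begin{corollary}[The exact order for stripes]\label{cor-stripes}
Consider $\cG$ on the $L$-periodic functions $u:\R\to\{\pm1\}$ with prescribed mean $\mu\in(-1,1)$.
\begin{enumerate}
\item[(i)] If $K|_{(0,\infty)}\in\cM_4$, then for all $\tau$, $L$ and $\mu$ there is a simply periodic minimizer. If moreover $K>0$ everywhere, then every minimizer is simply periodic.
\item[(ii)] Let $K(x)=f_\eps''(|x|)$, with $\eps$ as in Theorem \ref{thm-five}, and let $\mu=0$. Then $K|_{(0,\infty)}\in\cM_3$ and the Fourier transform of $K$ is strictly positive. For every sufficiently small $\tau$ and all sufficiently large $L$ (depending on $\tau$), no minimizer is simply periodic.
\end{enumerate}
\end{corollary}

The kernel in (ii) is the sum of $e^{-|x|}$ and a bounded function of finite range, so it is of the form discussed in \cite[Sect.~5]{GLL09}. That paper uses reflecting instead of periodic boundary conditions. This changes $\cG$ by $O(1/L)$, while the gain in our proof does not depend on $L$. Hence (ii) disproves the conjecture made there, even for kernels that are convex on $(0,\infty)$.

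\section{Proofs}

Throughout, $\ell:=1/\rho$ denotes the mean gap. To $X\in\cA_N^\rho$ we associate the intervals $I_n:=(x_n,x_{n+1})$ and the function $u_X$ which equals $(-1)^n$ on $I_n$. It has period $L=N\ell$.

Suppose that $f\in C^2[0,\infty)$ decays exponentially, together with $f'$ and $f''$, and let $K(x):=f''(|x|)$. Then
\begin{equation}\label{eq-id}
E_f(X)=f(0)+\frac\ell2f'(0)+\frac1{4N}Q_K(u_X).
\end{equation}
Indeed, $u_X'=2\sum_n(-1)^n\delta_{x_n}$, and $F(x):=f(|x|)$ satisfies $F''=K+2f'(0)\delta_0$. The integral of $F*u_X'$ against $u_X'$ over one period equals $4N(f(0)-E_f(X))$. After an integration by parts, it also equals $-Q_K(u_X)-2f'(0)L$.

\subsection{Proof of Theorem \ref{thm-six}}

We begin with a property of a single triangular wave. For $A,B>0$, let $S=S^{A,B}$ be the odd, continuous, $2(A+B)$-periodic function with slope $1/A$ on $(-A,A)$ and slope $-1/B$ on $(A,A+2B)$. We set
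\[
S_1(t):=\int_0^tS,\qquad S_2(t):=\int_0^tS_1,\qquad \omega(t):=3S_2(t)-tS_1(t).
\]
The function $\omega$ describes how the second primitive responds to a change of amplitude at fixed slopes. Namely, for $h>0$ and $t\ge0$,
\begin{equation}\label{eq-scale}
\frac{\partial}{\partial h}\int_0^t(t-x)\,hS(x/h)\,dx=\frac{\partial}{\partial h}\big[h^3S_2(t/h)\big]=h^2\omega(t/h).
\end{equation}

\begin{lemma}\label{lem-omega}
We have $\omega=0$ on $[0,A]$ and $\omega>0$ on $(A,\infty)$.
\end{lemma}

\begin{proof}
Let $H:=A+B$. We have $\omega'=2S_1-tS$, $\omega''=S-tS'$ and $\omega(0)=\omega'(0)=0$. Since $\omega''=0$ on $(0,A)$ and $\omega''=H/B$ on $(A,H)$, the claim holds on $[0,H]$.

The function $S_1$ is even and $2H$-periodic, with $0\le S_1\le S_1(H)$. On $[H,2H]$ we have $S\le0$, hence $\omega'\ge0$, so the claim holds on $[0,2H]$. Finally, $S_2(2H)=2S_2(H)$, and therefore for all $t\ge0$,
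\[
\omega(t+2H)-\omega(t)=6S_2(H)-2HS_1(t)\ \ge\ 2\omega(H)>0.\qedhere
\]
\end{proof}

Fix $\alpha,\beta>0$. A \emph{sawtooth} is a continuous function $U$ with corners $\dots<x_j<x_{j+1}<\dots$, $x_j\to\pm\infty$ as $j\to\pm\infty$, whose slope on $I_j$ is $1/\alpha$ for even $j$ and $-1/\beta$ for odd $j$. Its \emph{midpoint values} are
\[
m_j:=\tfrac12\big(U(x_j)+U(x_{j+1})\big).
\]
A sawtooth is \emph{regular of amplitude $h>0$} if its values at the corners are alternately $-h$ and $h$. It is then determined by the position and the value of any one corner, and it is odd about the centre of each affine piece. By convention, the regular sawtooth of amplitude $0$ is the zero function.

\begin{lemma}[Comparison after two integrations]\label{lem-comp}
Let $U$ be a sawtooth with $m_j\le m_n=0$ for all $j$. Let $Z$ be the regular sawtooth which has corners at $x_n,x_{n+1}$ and agrees with $U$ on $I_n$. Then
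\[
\Theta(y):=\int_{x_n}^y(y-x)\,(U-Z)(x)\,dx\ \le\ 0\qquad\text{for all }y\in\R .
\]
If $\Theta(y)=0$ for some $y>x_{n+1}$, then $U=Z$ on $[x_n,y]$.
\end{lemma}

\begin{proof}
The reflection $x\mapsto-x$ exchanges $\alpha$ and $\beta$ and preserves the midpoint values, so it suffices to consider $y\ge x_n$.

We pass from $Z$ to $U$ one corner at a time. Let $h_j:=|U(x_j)|$, and let $Z_j$ be the regular sawtooth of amplitude $h_j$ with a corner of value $U(x_j)$ at $x_j$. Let $U_j$ be equal to $U$ on $(-\infty,x_j]$ and to $Z_j$ on $[x_j,\infty)$. Then $D_j:=U_{j+1}-U_j$ vanishes on $(-\infty,x_j]$. Since $Z_{n+1}=Z$, we have the locally finite sum
\begin{equation}\label{eq-tele}
U-Z=\sum_{j>n}D_j\qquad\text{on }[x_n,\infty).
\end{equation}

Fix $j>n$. Let $s:=(-1)^j$, and let $(A,B)$ be $(\alpha,\beta)$ for even $j$ and $(\beta,\alpha)$ for odd $j$. On $I_j$, the function $U$ agrees with $\Lambda(x):=s(x-\xi)/A$ for some $\xi\in\R$, which need not lie in $I_j$. The function
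\[
W_h(x):=s\,h\,S^{A,B}\big((x-\xi)/h\big),\qquad W_0:=0,
\]
is a regular sawtooth of amplitude $h$. It agrees with $\Lambda$ between its corners $\xi\pm Ah$. For $i\in\{j,j+1\}$ we have $U(x_i)=\Lambda(x_i)$, so $|x_i-\xi|=Ah_i$ and hence $Z_i=W_{h_i}$.

For these two values of $i$, let $V_i$ be equal to $\Lambda$ to the left of $x_i$ and to $W_{h_i}$ to the right of $x_i$. Then $D_j=V_{j+1}-V_j$ on $\R$. Since $W_{h_i}=\Lambda$ between $x_i$ and $\xi$, the function $V_i$ is unchanged if we switch from $\Lambda$ to $W_{h_i}$ at $\xi$ instead of $x_i$. It follows that
\[
D_j=(W_{h_{j+1}}-W_{h_j})\,\mathbf 1_{[\xi,\infty)} .
\]
In particular, $D_j$ vanishes to the left of $y_j:=\xi+A\min(h_j,h_{j+1})$. For $y>y_j$, \eqref{eq-scale} gives
\begin{equation}\label{eq-term}
\int_{-\infty}^y(y-x)D_j(x)\,dx=s\int_{h_j}^{h_{j+1}}h^2\,\omega\Big(\frac{y-\xi}h\Big)\,dh .
\end{equation}
This remains valid if one amplitude is zero, because $|W_h|\le h$. Moreover,
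\[
s\,(h_{j+1}^2-h_j^2)=2m_j\,s\,\big(U(x_{j+1})-U(x_j)\big)=\frac{2m_j|I_j|}A .
\]
If $m_j=0$, then $D_j=0$. If $m_j<0$, then $s(h_{j+1}-h_j)<0$, and by Lemma \ref{lem-omega} the quantity \eqref{eq-term} is strictly negative for every $y>y_j$.

Thus each term of \eqref{eq-tele} makes a nonpositive contribution to $\Theta(y)$, and this contribution is zero only if $D_j=0$ on $(-\infty,y]$. Both claims follow.
\end{proof}

We now apply this to the kernels $k_a(x):=(a-|x|)_+^3$. Step 1 below follows \cite[App.~A]{GLL09}, where it is carried out for exponential kernels. The use of the odd symmetry of the comparison function in Step 3 is as in \cite{DPS}.

\begin{proposition}\label{prop}
Let $N\in2\N$, $\alpha,\beta>0$ and $L=N(\alpha+\beta)/2$. Let $K=\sum_ic_ik_{a_i}$ be a finite sum with $c_i,a_i>0$ and $R:=\max_ia_i>\max(\alpha,\beta)$. Consider the $L$-periodic functions $u:\R\to\{\pm1\}$ with mean $(\alpha-\beta)/(\alpha+\beta)$ and at most $N$ jumps per period. Up to translation, the only minimizer of $Q_K$ among them is the function which is alternately $1$ on intervals of length $\alpha$ and $-1$ on intervals of length $\beta$.
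\end{proposition}

\begin{proof}
The admissible set is compact in $L^1(0,L)$ and $Q_K$ is continuous on it, so there is a minimizer $u$. It is not constant. We label its jumps $x_j$ so that $u=(-1)^j$ on $I_j$, and we set $\varphi:=K*u\in C^1(\R)$. Note that
\begin{equation}\label{eq-J}
K''=J-\|J\|_{L^1}\delta_0,\qquad J(x):=6\sum_ic_i(a_i-|x|)_+ .
\end{equation}

\emph{Step 1: $\varphi(x_j)$ does not depend on $j$, and $u$ has exactly $N$ jumps per period.}
If we reverse the sign of $u$ on a set $D$ in one period and on its periodic copies, then $Q_K$ changes by
\begin{equation}\label{eq-flip}
-4\int_Du\varphi\,dx+O(|D|^2).
\end{equation}
A small translation of $I_j$ in either direction is admissible, so \eqref{eq-flip} gives $\varphi(x_j)=\varphi(x_{j+1})$. We call the common value $\lambda$.

On $I_0$ we have $\varphi''(x)=\int J(x-y)(u(y)-1)\,dy\le0$, with strict inequality near the endpoints. Hence $\varphi(z)>\lambda$ at the centre $z$ of $I_0$. Suppose that $u$ has at most $N-2$ jumps per period. Then we may reverse its sign on $(z,z+\delta)\cup(x_1,x_1+\delta)$, which preserves the mean. By \eqref{eq-flip}, $Q_K$ changes by $-4\delta(\varphi(z)-\lambda)+O(\delta^2)$. This is negative for small $\delta>0$, a contradiction. So there are $N$ jumps, the even gaps have average $\alpha$, and the odd gaps have average $\beta$.

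\medskip

\emph{Step 2: all gaps are shorter than $R$.}
Let $\chi$ be one of the functions $(1\pm u)/2$, and let
\[
\sigma(z):=\int_{-\infty}^z\int_z^\infty|K'(y-x)|\,\chi(x)\chi(y)\,dy\,dx .
\]
Since $K'$ is odd and nonpositive on $(0,\infty)$, we have $\sigma'=\chi\,(K'*\chi)=\pm\frac12\chi\varphi'$ almost everywhere. By Step 1, $\sigma$ therefore takes one and the same constant value on all intervals $I_j$ on which $\chi=0$. On such an interval, $\sigma>0$ if and only if $|I_j|<R$. The average length of these intervals is $\alpha$ or $\beta$, which is less than $R$. So one of them is shorter than $R$, and hence all of them are.

\medskip

\emph{Step 3: the maximum principle.}
Let $U$ be a sawtooth with corners $x_j$. By Step 1 it is $L$-periodic. Adding a constant, we may assume that $\max_jm_j=0$. Since $U'-\kappa u$ is constant for $\kappa:=\frac12(\alpha^{-1}+\beta^{-1})$, \eqref{eq-J} gives
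\[
\kappa\varphi'=K'*U'=J*U-\|J\|_{L^1}U .
\]
Let $n$ be any index with $m_n=0$. Both $\varphi'$ and $U$ have zero integral over $I_n$, so $\int_{I_n}J*U=0$. Let $Z$ and $\Theta$ be as in Lemma \ref{lem-comp}. Since $J$ is even and $Z$ is odd about the centre of $I_n$, we also have $\int_{I_n}J*Z=0$. Using $\Theta''=U-Z$ and $\Theta=0$ on $I_n$, we obtain
\[
0=\int_{I_n}J*(U-Z)\,dx=6\sum_ic_i\int_{I_n}\big(\Theta(x+a_i)+\Theta(x-a_i)\big)\,dx .
\]
As $\Theta$ is continuous and nonpositive, this forces $\Theta(x_{n+1}+R)=0$. By Lemma \ref{lem-comp}, $U=Z$ on $[x_n,x_{n+1}+R]$. By Step 2, this interval contains $x_{n+2}$ in its interior. Hence $x_{n+2}$ is the corner of $Z$ that follows $x_{n+1}$, and so $m_{n+1}=0$.

By induction and periodicity, $m_j=0$ for all $j$. Thus $U$ is regular. Its even gaps are then all equal, and so are its odd gaps.
\end{proof}

We can now prove the theorem. Let $X\in\cA_N^\rho$, and let $\alpha,\beta$ be the gaps of $\overline X$. We apply Proposition \ref{prop} to $k_a+\delta k_R$ with large $R$ and let $\delta\to0$. This gives
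\begin{equation}\label{eq-ka}
Q_{k_a}(u_X)\ \ge\ Q_{k_a}(u_{\overline X})\qquad\text{for every }a>0 .
\end{equation}
If $a>\max(\alpha,\beta)$, the proposition applies to $k_a$ itself, and \eqref{eq-ka} is strict unless $X=\overline X$. By \eqref{eq-id}, the same statements hold for the energies $E_{g_a}$, where $g_a(r):=(a-r)_+^5$.

Let $f=\int g_a\,d\nu(a)$ as in \eqref{eq-will}. If we group the terms of the alternating series in consecutive pairs, each pair is nonnegative. Tonelli's theorem then gives $E_f=\int E_{g_a}\,d\nu(a)$, and therefore $E_f(X)\ge E_f(\overline X)$. Next, with $t:=(\alpha-\beta)/2$, the convexity of $f$ yields
\begin{equation}\label{eq-dimer}
E_f(\overline X)-E_f(e^\rho)=\sum_{k\ge1,\ k\text{ odd}}\big(f(k\ell+t)+f(k\ell-t)-2f(k\ell)\big)\ \ge\ 0 .
\end{equation}

Finally, let $f(\ell)>0$ and $E_f(X)=E_f(e^\rho)$. Then $\nu((\ell,\infty))>0$, so $f''(\ell)>0$, and equality in \eqref{eq-dimer} implies $\alpha=\beta=\ell$. If $X\ne e^\rho$, then \eqref{eq-ka} is strict for all $a>\ell$, which gives $E_f(X)>E_f(e^\rho)$. Hence $X=e^\rho$. \qed

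\subsection{Proof of Theorem \ref{thm-five}}

We write \eqref{eq-example} as $f(r)=e^{-r}+\sum_ac_a(a-r)_+^4$, where $a\in\{2,3,4,9\}$. The idea is that each jump of $f^{(4)}$ contributes to the energy a term of order $\ell^4$ that oscillates with the density. A slowly varying displacement of size $\ell$ changes these terms, at an elastic cost of only $O(\ell^5)$.

\medskip

\emph{Step 1: a summation formula.}
We extend $P$ to $\R$ by $P(t+1)=-P(t)$. The extension is of class $C^3$, with $P^{(4)}=24(-1)^k$ on $(k,k+1)$ and
\[
P(0)=P''(0)=0,\qquad P'(0)=1,\qquad P'''(0)=-12 .
\]
We have $|P|\le\frac5{16}$, and $P=\frac5{16}$ exactly on $\frac12+2\Z$.

Let $\gamma\in C^3[0,\infty)$ be smooth outside a set $\Sigma\subset(0,\infty)$ of four points, and suppose that $|\gamma^{(j)}(s)|\le Ce^{-s/2}$ for $0\le j\le6$ and $s\notin\Sigma$. Then
\[
2\sum_{k\ge1}(-1)^{k-1}\gamma(k\ell)=\gamma(0)+\frac1{24}\int_0^\infty\gamma'(s)P^{(4)}(s/\ell)\,ds .
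\]
Four integrations by parts give the following form of Boole's summation formula, in which $[\gamma^{(4)}](s):=\gamma^{(4)}(s+)-\gamma^{(4)}(s-)$:
\begin{equation}\label{eq-boole}
2\sum_{k\ge1}(-1)^{k-1}\gamma(k\ell)=\gamma(0)+\frac\ell2\gamma'(0)-\frac{\ell^3}{24}\gamma'''(0)+\frac{\ell^4}{24}\sum_{s\in\Sigma}[\gamma^{(4)}](s)\,P(s/\ell)+O(\ell^5).
\end{equation}
The remainder is $\frac{\ell^4}{24}\int\gamma^{(5)}(s)P(s/\ell)\,ds$. Since $P$ has a bounded primitive, one more integration by parts shows that it is $O(\ell^5)$, with a constant depending only on $C$.

Taking $\gamma=f$, we obtain
\begin{equation}\label{eq-equi}
E_f(e^\rho)=G(\ell)-\ell^4\Phi(\rho)+O(\ell^5),
\end{equation}
where
\[
G(\ell):=f(0)+\frac\ell2f'(0)-\frac{\ell^3}{24}f'''(0),\qquad \Phi(t):=\sum_ac_aP(at).
\]

\emph{Step 2: modulated chains.}
Fix $b>0$ and let $\rho\in\frac18+2\N$ be large. We define
\[
T(z):=z+b\ell\cos\pi z,\qquad Y^\rho:=\big(T(n\ell)-T(0)\big)_{n\in\Z}.
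\]
The number $M:=8\rho$ is an odd integer and $M\ell=8$. Hence the gaps of $Y^\rho$ have period $M$, and $Y^\rho\in\cA_{2M}^\rho$. Moreover, the points $n\ell$, $1\le n\le M$, form an equally spaced grid in $\R/2\Z$.

We apply \eqref{eq-boole} to $\gamma(s)=f(T(z+s)-T(z))$. All error terms are uniform in $z$. We have $\gamma(0)=f(0)$ and
\begin{align*}
\gamma'(0)&=f'(0)\,(1-\pi b\ell\sin\pi z),\\
\gamma'''(0)&=f'''(0)T'(z)^3+3f''(0)T'(z)T''(z)+f'(0)T'''(z)\\
&=f'''(0)+\ell\,(C_1\cos\pi z+C_2\sin\pi z)+O(\ell^2),
\end{align*}
with constants $C_1,C_2$. The function $\gamma^{(4)}$ jumps by $-24c_a+O(\ell)$ at the point $s_a$ given by $T(z+s_a)=T(z)+a$. Since $a$ is an integer,
\[
s_a/\ell=a\rho+b\,(1-(-1)^a)\cos\pi z+O(\ell),\qquad a\rho\in\tfrac a8+2\Z .
\]
We now average over the grid $z=n\ell$. The averages of $\cos\pi z$ and $\sin\pi z$ vanish exactly. The grid average of a $2$-periodic Lipschitz function differs from its mean by $O(\ell)$. Therefore
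\begin{equation}\label{eq-mod}
E_f(Y^\rho)=G(\ell)-\ell^4\Psi+O(\ell^5),\qquad \Psi:=\sum_a\frac{c_a}2\int_0^2P\Big(\frac a8+b\,(1-(-1)^a)\cos\pi z\Big)dz .
\end{equation}

\emph{Step 3: for suitable $b$ and small $\eps$, we have $\Psi>\max\Phi$.}
We write $\Phi(t)=P(4t)+\eps\Phi_1(t)$ with
\[
\Phi_1(t)=P(2t)+P(\tfrac18)P(3t)+P(\tfrac38)P(9t).
\]
The function $P(4t)$ is maximal exactly on $\frac18+\frac12\Z$. For $t\in\frac18+\Z$, the last two terms of $\Phi_1$ cancel, and $\Phi_1(t)=P(\frac14)=\frac{57}{256}$. For $t\in\frac58+\Z$, we have $\Phi_1(t)\le-\frac{57}{256}+2(\frac5{16})^2<0$. As $\eps\to0$, the maximum points of the periodic function $\Phi$ approach $\frac18+\frac12\Z$. Hence
\[
\max\Phi\le\tfrac5{16}+\eps P(\tfrac14)+o(\eps).
\]
On the other hand, $\Psi=\frac5{16}+\eps P(\frac14)+\eps\,\eta(b)$, where
\begin{align*}
\eta(b)&=\frac12\int_0^2\Big(P(\tfrac18)P(\tfrac38+2b\cos\pi z)-P(\tfrac38)P(\tfrac18+2b\cos\pi z)\Big)dz\\
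&=b^2\Big(P(\tfrac18)P''(\tfrac38)-P(\tfrac38)P''(\tfrac18)\Big)+o(b^2)\qquad\text{as }b\to0 .
\end{align*}
On $[0,1]$ we have $P=w(1+w)$ and $P''=-12w$, where $w=t(1-t)$. So the coefficient of $b^2$ is $12w_1w_2(w_2-w_1)>0$, with $w_1=\frac7{64}$ and $w_2=\frac{15}{64}$. We fix $b$ with $\eta(b)>0$. For every sufficiently small $\eps$ we then have
\[
c:=\tfrac13(\Psi-\max\Phi)>0 .
\]
From now on $\eps$ is fixed.

\medskip

\emph{Step 4: arbitrary high densities.}
Given a large $\rho$, choose $\rho_\pm\in\frac18+2\N$ with $\rho_-\le\rho<\rho_+=\rho_-+2$, and let $\ell_\pm:=1/\rho_\pm$. Write $\ell=\theta_-\ell_-+\theta_+\ell_+$ with $\theta_\pm\ge0$ and $\theta_-+\theta_+=1$. We have $\ell_\pm=\ell+O(\ell^2)$ and $G''(\ell)=O(\ell)$, so $\sum_\pm\theta_\pm G(\ell_\pm)=G(\ell)+O(\ell^5)$. By \eqref{eq-equi} and \eqref{eq-mod}, there is $\rho_0$ such that for all $\rho>\rho_0$,
\begin{equation}\label{eq-mix}
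E_*:=\sum_\pm\theta_\pm E_f(Y^{\rho_\pm})=G(\ell)-\ell^4\Psi+O(\ell^5)\ \le\ E_f(e^\rho)-2c\ell^4 .
\end{equation}

It remains to realize this mixture by periodic configurations. We fix $\rho>\rho_0$ and let $N\to\infty$ through even integers, with constants that may now depend on $\rho$. Let any lengths $L=N\ell+O(1)$ be given. Choose even integers $N_\pm=\theta_\pm N+O(1)$, $N_\pm\ge0$, with sum $N$, and concatenate $N_-$ consecutive gaps of $Y^{\rho_-}$ with $N_+$ consecutive gaps of $Y^{\rho_+}$.

Each of the two gap sequences has an odd period, so its alternating partial sums are bounded. By enlarging one gap by $O(1)$, we can therefore make the even gaps and the odd gaps have the same sum. The total length is $N\ell+O(1)$, and a dilation by a factor $1+O(1/N)$ makes it equal to $L$. Let $X_{N,L}\in\cA_N^{N/L}$ be the periodic extension. By construction, $u_{X_{N,L}}$ has mean zero.

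The gaps are bounded from below, and $f$ and $f'$ are bounded and decay exponentially. Hence the two junctions, the enlarged gap and the dilation change the energy per particle by $O(1/N)$, and
\begin{equation}\label{eq-limit}
E_f(X_{N,L})\to E_*\qquad\text{as }N\to\infty .
\end{equation}
For $L=N\ell$, the theorem follows from \eqref{eq-mix} and \eqref{eq-limit}. \qed

\subsection{Proof of Corollary \ref{cor-stripes}}

(i) By \eqref{eq-will} we have $K=\int k_a\,d\nu(a)$. Since $K\in L^1$, Fubini's theorem gives $Q_K=\int Q_{k_a}\,d\nu(a)$. Up to translation, every admissible function of finite energy has the form $u_X$. The simply periodic function $u_{\overline X}$ has the same mean and the same number of jumps, so $\cG(u_{\overline X})\le\cG(u_X)$ by \eqref{eq-ka}. Since $|Q_K|\le L\|K\|_{L^1}$, only finitely many values of $N(u)$ are relevant, and the minimum is attained by a simply periodic function. If $K>0$ everywhere, then $\nu$ has unbounded support, and the inequality is strict unless $X=\overline X$.

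\medskip

(ii) We write $f=f_\eps$. Then $K(x)=e^{-|x|}+12\sum_ac_a(a-|x|)_+^2$ restricts to an element of $\cM_3$, and
\[
\widehat K(\xi):=\int_\R K(x)e^{-i\xi x}\,dx=\frac2{1+\xi^2}+48\sum_ac_a\frac{a\xi-\sin a\xi}{\xi^3}\ \ge\ \frac2{1+\xi^2}.
\]
A simply periodic function of mean zero is a translate of $u_{e^\rho}$ for some $\rho>0$. By Parseval's identity, its energy is $\tau\rho+q(\rho)$, where
\[
q(\rho):=\frac4{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{\widehat K(\pi j\rho)}{j^2}.
\]
The function $q$ is continuous, is bounded away from zero on $(0,\rho_0]$, and tends to zero at infinity. For every sufficiently small $\tau$, the function $\tau\rho+q(\rho)$ therefore attains its minimum over $(0,\infty)$ at some $\rho>\rho_0$. We fix this $\rho$.

For large $L$, choose an even $N=\rho L+O(1)$ and let $u:=u_{X_{N,L}}$. This function is $L$-periodic and has mean zero. By \eqref{eq-id},
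\[
\cG(u)=\frac NL\Big(\tau+2E_f(X_{N,L})-2f(0)\Big)-f'(0),
\]
and in the same way $q(\rho)=2\rho\,(E_f(e^\rho)-f(0))-f'(0)$. Now \eqref{eq-mix} and \eqref{eq-limit} give
\[
\lim_{L\to\infty}\cG(u)\ \le\ \tau\rho+q(\rho)-4c\rho^{-3}.
\]
For all large $L$, the energy of $u$ is thus lower than that of every simply periodic function of mean zero. \qed

\end{document}
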